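# Linear Bandits under Strategic Manipulation with an Unknown Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear contextual bandits in which an adversary sees the chosen action and may raise its reward, subject to a total budget $B$ that the learner does not know. With few arms, such manipulation is known to add only $O(B)$ regret. We determine when this robustness extends to large action sets. For every instance we define a gap that characterizes the trade-off between clean and manipulated regret, up to factors polynomial in the dimension $d$ and in $\log T$. For fixed $d$, regret $\tilde O(T^\alpha+B)$ is attainable on all instances if and only if $\alpha\ge\max\{1/2,\,d/(d+4)\}$, so the $\sqrt T$ rate survives exactly up to dimension four. When $d$ grows, spanning trees admit regret $\mathrm{poly}(d,\log T)(\sqrt T+B)$, whereas shortest paths remain vulnerable for exponentially long horizons.

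## 1 Introduction

In a linear bandit, the mean reward of an action is a linear function of its $d$ features. This structure gives regret $\tilde O(d\sqrt T)$ over $T$ rounds, however many actions there are (Abbasi-Yadkori et al., 2011).

Reward poisoning destroys this guarantee when the attack budget is unknown. If the adversary sees the action and may move rewards in either direction, a budget comparable to the learner's clean regret forces linear regret (Bogunovic et al., 2021; He et al., 2022).

Many manipulations, such as fake clicks and paid ratings, only raise rewards. Feng et al. (2020) showed that $K$-armed bandits are *intrinsically robust* to them: UCB pays an additive $O(B)$ without knowing $B$. Its regret, however, grows with $K$, which may be exponential in $d$. The known guarantees therefore either use the linear structure or adapt to the budget. To our knowledge, it has remained open whether one algorithm can do both.

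> **RQ:** *Which linear bandit instances are robust to reward inflation of unknown size, and at what regret?*

### 1.1 Our contribution

We build on two ideas that Balasubramanian et al. (2024) used for targeted attacks on combinatorial semi-bandits. The first is to judge robustness by polynomial dependence on the dimension, rather than on the number of actions. The second is to decide it by a gap: leave the feedback of the action that the learner will settle on unchanged, rewrite the rest, and let the learner's own regret bound limit the attack cost.

Their adversary lowers the competing actions. Ours cannot, but it can raise bad actions until they no longer indicate where the good one is. We define the corresponding gap and prove upper and lower bounds in terms of it for every instance (Section 3). We then compute its worst case in each dimension (Section 4). For algorithms with clean regret $\tilde O(\sqrt T)$, the results are as follows.

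| Adversary | Best worst-case regret for $\sqrt T\le B\le T$ |
|---|---|
| Two-sided (He et al., 2022) | $\Omega(T)$, already for some $B=\tilde O(\sqrt T)$ |
| Upward, $2\le d\le4$ | $\tilde\Theta(B)$ |
| Upward, fixed $d\ge5$ | $\tilde\Theta\big(B+\min\{\sqrt T(B/\sqrt T)^{(d-2)/2},\,T^{1-1/d}\}\big)$ |
| Upward, $d=1+\lceil8\ln T\rceil$ | $\Omega(T)$, already for some $B=\tilde O(\sqrt T)$ |

### 1.2 Related works

**Strategic manipulation and attacks.** Feng et al. (2020) is the closest work. Dong et al. (2022) treat inflation under semi-bandit feedback with a known budget bound. Kleine Buening et al. (2024) let arms misreport features instead of rewards. Wang et al. (2022) characterize when a target arm can be forced in a linear bandit by two-sided poisoning.

**Corruption-tolerant linear bandits.** He et al. (2022) obtain regret $\tilde O(d\sqrt T+d\bar B)$ given a bound $\bar B\ge B$, and only the trivial bound when it fails. We use their estimator. The recent bounds of Kim et al. (2026) and Di and Gu (2026) also take the budget as input. Wei et al. (2022) adapt to an unknown budget, but charge the adversary for corruptions of unplayed actions.

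**Techniques.** Our gap compares information with regret, as in Graves and Lai (1997) and Foster et al. (2021). Trade-offs of the form $KT/R$ appear in Lattimore (2015). Hiding an action among well-separated directions is familiar from misspecified linear bandits (Lattimore et al., 2020) and ReLU bandits (Dong et al., 2021). Our algorithm uses the multiplicative update of Cesa-Bianchi et al. (2007), testing by betting (Waudby-Smith and Ramdas, 2024), and a bonus for optimistic hypotheses in the spirit of Zhang (2022).

## 2 Preliminary

### 2.1 Linear contextual bandit

An *instance* consists of a compact set $\mathcal X$ of affine dimension $d\ge1$ and a family $\mathfrak A$ of finite nonempty subsets of $\mathcal X$. The learner knows the instance and the horizon $T\ge4$.

- **Mean reward.** The unknown mean $f$ belongs to the set $\mathcal F$ of affine functions from $\mathcal X$ to $[-1,1]$.
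- **Actions.** In round $t$ the environment reveals $\mathcal A_t\in\mathfrak A$, possibly depending on the past. The learner picks $a_t\in\mathcal A_t$.
- **Reward.** A reward $r_t\in[-1,1]$ is drawn with mean $f(a_t)$, conditionally on everything so far.

For a function $h$, we write $h^*$ for its maximum over the action set under discussion, and $h_t^*$ for its maximum over $\mathcal A_t$. The regret is $\sum_t(f_t^*-f(a_t))$. We write $x_+=\max\{x,0\}$.

Affine means include the usual linear model. The hard examples in Section 4 use only linear means with bounded parameters, so the results of that section hold in the usual model too.

### 2.2 Threat model

The adversary knows $f$ and the algorithm. After seeing $a_t$ and $r_t$, it shows the learner
$$y_t=r_t+c_t,\qquad c_t\ge0,\qquad \textstyle\sum_t c_t\le B .$$
The learner is not told $B$. For a given algorithm, $\mathrm{Reg}(B)$ is the supremum of its expected regret over all $f$, all environments and all adversaries with budget $B$.

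### 2.3 Selected applications

**Matroid bandits.** The actions are the indicator vectors of the bases of a matroid, such as the spanning trees of a graph. Only the total reward is observed.

**Online shortest path.** The actions are the indicator vectors of source-to-sink paths, and only the total length is observed. The reward is minus the length, so the adversary under-reports lengths.

## 3 Polynomial Robustness of Linear Bandit Instances

**Definition 3.1 (Polynomially robust).** Let $\alpha\in[1/2,1)$. A class of instances is *$\alpha$-robust* if there is a polynomial $P(d,\log T)\ge1$ such that, for every instance and horizon, one algorithm satisfies $\mathrm{Reg}(B)\le P\cdot(T^\alpha+B)$ for all $B\ge0$.

Exponents below $1/2$ are already impossible for two-armed bandits without manipulation.

**Definition 3.2 (Gap).** Fix $R\ge\sqrt T$ and $B>0$. Let $\mathcal A\in\mathfrak A$, let $\phi\in\frac12\mathcal F$, and let $\nu$ be a finitely supported distribution on $\frac12\mathcal F$. Define the *price* of $a\in\mathcal A$ by
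$$\pi(a)=\frac{\phi^*-\phi(a)}{R}+\frac1T .$$
The triple $(\mathcal A,\phi,\nu)$ is an *$(R,B)$-disguise* if, for every $a\in\mathcal A$,

- **(D1)** $\phi(a)-f(a)\le B\,\pi(a)$ for all $f$ in the support of $\nu$;
- **(D2)** $\mathbb E_{f\sim\nu}\big[(f(a)-\phi(a))_+^2\big]\le\pi(a)$.

Its *value* is the minimum of $f^*-\phi^*$ over the support of $\nu$. The *gap* $\Delta(R,B)$ is the supremum of the values of all $(R,B)$-disguises.

The gap is nonnegative, nonincreasing in $R$ and nondecreasing in $B$.

**Remark 3.3.** The adversary wants the learner to believe $\phi$. A learner with regret $R$ under $\phi$ plays actions of total expected price at most 2. Condition (D1) says that raising $f$ to $\phi$ on these actions is affordable. Where $f$ exceeds $\phi$ the adversary can do nothing, and (D2) says that the learner is unlikely to notice this excess.

Our algorithm adds a second bonus to a linear UCB index. It keeps *experts* $e=(g,j)$. Here $g$ ranges over a $1/T$-net $\mathcal G\subset\mathcal F$ in the supremum norm, and $j\in\{1,\dots,J\}$ is a guess of the budget's scale. Each expert has wealth $w_t(e)$ and may bet that a reward will be high. The estimate $\hat f_t\in\mathcal F$, the confidence width $\omega_t$ and the parameters $J,\eta_j$ are specified in Appendix A.2.

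**Algorithm 1: UCB with one-sided bets** (input $R\ge\sqrt T$)

Set $w_1(e)=1/(J|\mathcal G|)$. For $t=1,\dots,T$:

1. Let $V_t=1+\sum_e w_t(e)$. For $a\in\mathcal A_t$, let
$$b_t(a)=R\max\Big\{\sum_{e=(g,j)}w_t(e)\lambda(e)\big[g(a)-\hat f_t(a)-20\lambda(e)\big]:\ \lambda\ge0,\ \sum_e w_t(e)\lambda(e)\le\tfrac1R\Big\}.$$
2. Play an action $a_t$ that maximizes $\hat f_t+V_t\omega_t+4b_t$. Let $M_t$ be this maximum plus $RV_t/T$, and let $\lambda_t$ attain $b_t(a_t)$.
3. Let $\gamma_t=M_t-\hat f_t$. Call $(g,j)$ *eligible* if $M_t-g(a)\le2^j\gamma_t(a)/V_t$ for all $a\in\mathcal A_t$. Set $\Gamma_t(e)=(g_t^*-M_t)_+$ if $e$ is eligible, and $\Gamma_t(e)=0$ otherwise.
4. Observe $y_t$, replace it by $\min\{y_t,1\}$, and set
$$w_{t+1}(e)=w_t(e)\big[1+\eta_j\Gamma_t(e)+\lambda_t(e)(y_t-g(a_t))+20\lambda_t(e)^2\big].$$

**Theorem 3.4 (Regret under an unknown budget).** There is a universal polynomial $P=P(d,\log T)\ge1$ such that the following hold for every instance and every $R\ge\sqrt T$.

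(a) Algorithm 1 satisfies $\mathrm{Reg}(R)\le PR$, and for all $B\ge R$,
$$\mathrm{Reg}(B)\le P\cdot\big(B+T\Delta(R,PB)\big).$$

(b) Every algorithm with $\mathrm{Reg}(0)\le R$ satisfies, for all $B>0$,
$$\mathrm{Reg}(16000B)\ge\frac{T\Delta(R,B)-3\sqrt T}{2000}.$$

The idea behind (a) is as follows. Bets are nonnegative, so inflation never hurts the correct expert. That expert also receives a subsidy $\eta_j\Gamma_t$ whenever $M_t$ underestimates the best reward. It therefore suffices to bound the total wealth. If the subsidies were large while all bonuses $b_t$ were small, the subsidized experts would form a disguise of value larger than the gap.

**Corollary 3.5.** A class is $\alpha$-robust if and only if there is a polynomial $P'(d,\log T)\ge1$ such that, for all its instances and all horizons, $T\Delta(P'T^\alpha,B)\le P'B$ whenever $B\ge P'T^\alpha$.

*Proof.* For sufficiency, apply (a) with $R=P'T^\alpha$. For necessity, suppose Definition 3.1 holds with $P_0$. Apply (b) with $R=P_0T^\alpha$, take $P'=10^8P_0$, and use monotonicity in $R$. ∎

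**Corollary 3.6.** For a matroid on $n$ elements, Algorithm 1 with $R=\sqrt T$ has regret $\mathrm{poly}(n,\log T)(\sqrt T+B)$. If every action set has at most $K$ elements, the choice $R=\sqrt{KT}$ gives regret $\mathrm{poly}(d,\log T)(\sqrt{KT}+B)$.

## 4 The Price of an Unknown Budget

We now compute the worst case over instances. Let
$$\Psi(R,B)=\min\Big\{\frac TR\Big(\frac BR\Big)^{(d-2)/2},\ TR^{-2/d}\Big\}.$$

**Theorem 4.1.** Fix $d\ge2$ and let $\sqrt T\le R\le T$. Hidden constants and powers of $\log T$ may depend on $d$.

(a) On every instance, Algorithm 1 has $\mathrm{Reg}(R)=\tilde O(R)$, and $\mathrm{Reg}(B)=\tilde O(B+\Psi(R,B))$ for all $B\ge R$.

(b) There is an instance with one fixed action set on which every algorithm with $\mathrm{Reg}(0)\le R$ has $\mathrm{Reg}(B)=\Omega(B+\Psi(R,B))$ for all $B\in[R,T]$.

**Corollary 4.2.** For fixed $d\ge2$, the class of all $d$-dimensional instances is $\alpha$-robust if and only if $\alpha\ge\max\{1/2,\,d/(d+4)\}$.

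**Corollary 4.3.** There is a shortest path instance with $2n+1$ edges such that, whenever $\sqrt T\le R\le e^{n/8}$ and $T$ exceeds an absolute constant, every algorithm with $\mathrm{Reg}(0)\le R$ suffers regret $\Omega(T)$ under a budget $O(R)$. Hence online shortest path is not $\alpha$-robust for any $\alpha<1$.

All three lower bounds come from one construction. Like the hard example of Balasubramanian et al. (2024), it has a safe action and many candidates, one of which is special.

**Example 4.4 (Hard example).** Let $U$ be a finite set of unit vectors in $\mathbb R^{d-1}$. Take the single action set
$$\mathcal X=\mathcal A_U=\{0\}\cup\{(1,u):u\in U\}.$$
Suppose $u_1,\dots,u_N\in U$ are at pairwise distance at least $\rho\in(0,1]$. Put $\delta=\min\{\rho^2,N/R\}/64$ and $s=16\delta/\rho^2\le1/4$. Define
$$\phi(z,u)=-\delta z,\qquad f_i(z,u)=(\delta-s)z+s\langle u,u_i\rangle,$$
and let $\nu$ be uniform on $f_1,\dots,f_N$.

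*Proof sketch of Theorem 4.1.* Under $f_i$, the slope across the bad actions reveals $u_i$. The adversary removes this slope by raising every mean below $-\delta$ to $-\delta$. The learner must then search about $\rho^{-(d-2)}$ disjoint caps separately, which it cannot afford under $\phi$. Conversely, the directions from the best action of $\phi$ to the other actions, suitably normalized, lie in a hyperplane. Approximating their convex hull shows that no action set offers substantially more hiding places. Appendix B gives the full proof.

## 5 Discussions, Limitation, and Open Problems

**Robustness versus generalization.** Take $U$ to consist of $K-1$ points at pairwise distance at least 1, which is possible with $d=O(\log K)$. Lemma B.1 and Theorem 3.4(b) show that a guarantee $\mathrm{Reg}(B)\le R+O(B)$ forces $R=\Omega(\min\{T,\sqrt{KT}\})$. On these instances, a robust learner gains essentially nothing from the features.

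**Limitation.** Algorithm 1 keeps $T^{O(d)}$ experts and needs the values of the gap. The proof works unchanged with upper bounds on these values, such as those derived below. We have not optimized $P$, and we leave efficient algorithms open. Our results concern worst-case manipulation and do not describe equilibria among strategic arms.

## 6 Conclusion

The robustness of bandits to reward inflation depends on the geometry of the actions, and one gap measures this dependence. Robustness at the $\sqrt T$ rate holds for matroids and in dimension at most four. In higher fixed dimension the optimal worst-case exponent is $d/(d+4)$, and in unbounded dimension no polynomial guarantee exists in general.

## A Missing Proofs in Section 3

### A.1 Proof of Theorem 3.4(b)

Fix an $(R,B)$-disguise of value $\delta$. Offer $\mathcal A$ in every round, with rewards in $\{-1,1\}$. Let $\mathbb P_0$ be the law of the learner's history under $\phi$ without manipulation. Then $\mathbb E_0\sum_t\pi(a_t)\le2$. By (D2), some $f$ in the support of $\nu$ satisfies $\mathbb E_0\sum_t h(a_t)^2\le2$, where $h=(f-\phi)_+$.

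Let $f$ be the true mean. The adversary changes a reward of $-1$ to $+1$ with probability $(\phi(a_t)-f(a_t))_+/(1-f(a_t))$. The observed mean is then $\phi+h\in[-\frac12,\frac12]$. By (D1), the conditional mean of $c_t$ given the past and $a_t$ is at most $B\pi(a_t)$. Ignore the budget for now, and let $\mathbb P_1$ be the resulting law.

The relative entropy between signs with means $m$ and $m'$ is at most $(m-m')^2/(1-m'^2)$. By the chain rule, on the learner's history,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\tfrac43\,\mathbb E_0\sum_t h(a_t)^2\le\tfrac83 .$$
Let $E$ be the event that $\sum_t\pi(a_t)\le8$ and $\sum_t h(a_t)^2\le8$. Markov's inequality gives $\mathbb P_0(E)\ge1/2$. Data processing gives $\mathrm{KL}\ge\mathbb P_0(E)\ln(1/\mathbb P_1(E))-\ln2$. Hence $\mathbb P_1(E)\ge e^{-16/3}/4\ge1/1000$.

The variable $C=\sum_t c_t\mathbf 1\{\sum_{i\le t}\pi(a_i)\le8\}$ has $\mathbb E_1C\le8B$, and it equals the total cost on $E$. So with probability at least $1/2000$, the event $E$ holds and the total cost is at most $16000B$.

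Now let the adversary stop just before it would exceed this budget. This changes nothing on the event above. On that event, Cauchy–Schwarz gives
$$\sum_t(f^*-f(a_t))\ge\sum_t\big(\phi^*+\delta-\phi(a_t)-h(a_t)\big)\ge T\delta-\sqrt{8T}.$$
Regret is always nonnegative, so taking expectations and the supremum over disguises completes the proof. ∎

### A.2 Proof of Theorem 3.4(a)

The claim is trivial if $R>T$. Truncating $y_t$ only decreases $c_t$ and leaves it in $[0,2]$. We may therefore assume that $y_t\in[-1,1]$ and $R\le B\le2T$. Put
$$L=B/R,\quad D=d+1,\quad \ell=\ln(3T),\quad \beta=D+1+\sqrt{(D+2)\ell},\quad W=3\beta D\ell .$$

**Parameters.** The set $\mathcal F$ is the unit ball of a $D$-dimensional normed space, so we can take $|\mathcal G|\le(3T)^D$. Let
$$J=\lceil\log_2(14WT)\rceil,\qquad \Delta_j=\Delta(R,2^{j+1}R),\qquad \eta_j=\frac1{320\,\ell JW(T\Delta_j+1)} .$$

**Estimator.** Choose a simplex of maximum volume with vertices in $\mathcal X$. By Cramer's rule, the barycentric coordinates of every $a\in\mathcal X$ lie in $[-1,1]$. Let $\psi(a)\in\mathbb R^D$ be this coordinate vector divided by $\sqrt D$. Then $\|\psi(a)\|\le1$, and $\mathcal F=\{\langle\theta,\psi(\cdot)\rangle:\theta\in\Theta\}$ for a compact convex set $\Theta$ of vectors of norm at most $D$.

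Following He et al. (2022), write $\psi_t=\psi(a_t)$ and define
$$\Sigma_t=I+\sum_{i<t}m_i\psi_i\psi_i^\top,\qquad \sigma_t=\|\psi_t\|_{\Sigma_t^{-1}},\qquad m_t=\min\{1,1/(R\sigma_t)\}.$$
Let $\hat\theta_t$ be the projection of $\Sigma_t^{-1}\sum_{i<t}m_i\psi_iy_i$ onto $\Theta$ in the $\Sigma_t$-norm. Set $\hat f_t=\langle\hat\theta_t,\psi\rangle$ and $\omega_t(a)=\beta\|\psi(a)\|_{\Sigma_t^{-1}}$.

The noise $\xi_t=r_t-f(a_t)$ is conditionally 1-sub-Gaussian by Hoeffding's lemma. Below, *predictable* means determined before $r_t$ is drawn.

**Proposition A.1.** Let $\xi_t$ be conditionally 1-sub-Gaussian.

(i) (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemma 11.) Let $X_t\in\mathbb R^D$ be predictable with $\|X_t\|\le1$, and let $\Sigma_t=I+\sum_{i<t}X_iX_i^\top$. Then $\sum_{t\le T}\|X_t\|^2_{\Sigma_t^{-1}}\le2D\ell$. With probability at least $1-\frac1{3T}$, we have $\|\sum_{i<t}\xi_iX_i\|^2_{\Sigma_t^{-1}}\le(D+2)\ell$ for all $t\le T$.

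(ii) (Ville's inequality.) For predictable reals $\lambda_t$, with probability at least $1-\frac1{3T}$, we have $\sum_{i\le t}(\lambda_i\xi_i-\lambda_i^2/2)\le\ell$ for all $t$.

**Lemma A.2.** We always have $\sum_t\omega_t(a_t)\le WR$. With probability at least $1-\frac1{3T}$, we have $|\hat f_t-f|\le L\omega_t$ on $\mathcal X$ for all $t$.

*Proof.* Apply (i) with $X_t=\sqrt{m_t}\,\psi_t$ and noise $\sqrt{m_t}\,\xi_t$. Since $\sigma_t\le1/R+Rm_t\sigma_t^2$, we get $\sum_t\sigma_t\le T/R+2D\ell R\le3D\ell R$.

Let $\theta$ be the parameter of $f$. Projection is nonexpansive and $\Sigma_t\succeq\Sigma_i\succeq I$ for $i<t$, so
$$\|\hat\theta_t-\theta\|_{\Sigma_t}\le\|\theta\|+\sqrt{(D+2)\ell}+\sum_{i<t}c_im_i\sigma_i\le\beta-1+L\le\beta L .$$
Cauchy–Schwarz gives the second claim. ∎

By Step 2 of the algorithm, for all $a\in\mathcal A_t$,
$$\gamma_t(a)\ge V_t\omega_t(a)+4b_t(a)+RV_t/T,\quad\text{with equality at }a_t. \tag{1}$$
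Also $\lambda_t(e)\le(g(a_t)-\hat f_t(a_t))_+/40\le1/20$, since otherwise lowering this coordinate would improve the objective. Each update factor is thus at least $9/10$, and all wealths stay positive.

The main lemma bounds the total subsidy $I_t=\sum_{e=(g,j)}w_t(e)\eta_j\Gamma_t(e)$.

**Lemma A.3.** In every round, $I_t\le\gamma_t(a_t)/(8WR)$.

*Proof.* Drop the index $t$. If $M\ge1$, then $I=0$. Otherwise $M\in[-1,1)$, and
$$\phi:=(M+\hat f)/2=\hat f+\gamma/2$$
belongs to $\mathcal F$. Let $\tau=\min_{\mathcal A}\gamma$. By (1), $\tau\ge RV/T$. Moreover, $\phi^*\le M$ and $\phi^*-\phi(a)=(\gamma(a)-\tau)/2$.

*Step 1: the experts exceed $\phi$ by little on average.* Fix $a\in\mathcal A$ and let $h(e)=(g(a)-\phi(a))_+$. For $\lambda=\zeta h$ with $0\le\zeta\le1/40$, the objective defining $b(a)/R$ is at least
$$\tfrac12\sum_e w(e)\lambda(e)\big(h(e)+\gamma(a)\big).$$
If $\zeta=1/40$ were infeasible, a smaller $\zeta$ would make the constraint tight. This would give $b(a)\ge\gamma(a)/2$, contradicting (1). So $\zeta=1/40$ is feasible, and
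$$\sum_e w(e)h(e)^2\le80\,b(a)/R\le20\,\gamma(a)/R. \tag{2}$$

*Step 2: the subsidized experts form a disguise.* Fix $j$ and $x>0$. Let $G=\{g:\Gamma(g,j)>x\}$ and $p=\sum_{g\in G}w(g,j)/V\le1$, and suppose $p>0$. Put
$$\varepsilon=\frac{pRV}{40T\tau}\le\frac p{40}.$$
Let $\nu$ be the law of $\varepsilon g$, where $g\in G$ is drawn proportionally to $w(g,j)$. Both $\varepsilon\phi$ and $\varepsilon g$ lie in $\frac12\mathcal F$. The price associated with $\varepsilon\phi$ satisfies
$$\pi(a)=\frac{\varepsilon(\gamma(a)-\tau)}{2R}+\frac1T\ge\frac{\varepsilon\gamma(a)}{2RV},$$
because $V\ge1$ and $\varepsilon\tau/(2RV)\le1/T$.

For $g\in G$ the expert $(g,j)$ is eligible, so
$$\varepsilon(\phi(a)-g(a))\le\varepsilon(M-g(a))\le\varepsilon2^j\gamma(a)/V\le2^{j+1}R\,\pi(a).$$
This is (D1). By (2), the left side of (D2) is at most
$$\frac{20\varepsilon^2\gamma(a)}{pRV}\le\frac{\varepsilon\gamma(a)}{2RV}\le\pi(a).$$
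Thus $(\mathcal A,\varepsilon\phi,\nu)$ is an $(R,2^{j+1}R)$-disguise. Its value is at least $\varepsilon x$, since $g^*-\phi^*\ge g^*-M>x$ on $G$. Therefore $\varepsilon x\le\Delta_j$, which reads
$$\sum_{g:\,\Gamma(g,j)>x}w(g,j)\le\frac{40T\Delta_j\tau}{Rx}.$$

*Step 3: summation.* Integrate this bound over $x\in[1/T,2]$. Since $\Gamma\le2$ and $V/T\le\tau/R$,
$$\sum_g w(g,j)\Gamma(g,j)\le\frac VT+\frac{40\ell T\Delta_j\tau}R\le40\ell(T\Delta_j+1)\frac\tau R .$$
Multiply by $\eta_j$, sum over $j$, and use $\tau\le\gamma(a_t)$. ∎

Fix $g\in\mathcal G$ within $1/T$ of $f$. Let $j=\lceil\log_2(7LW)\rceil\le J$ and $e^\circ=(g,j)$. Let $\kappa_t=\sum_e w_t(e)\lambda_t(e)\in[0,1/R]$. Call a run *nice* if the event of Lemma A.2 holds and Proposition A.1(ii) holds for both sequences $\kappa_t$ and $-\lambda_t(e^\circ)$. A run is nice with probability at least $1-1/T$.

**Lemma A.4.** On a nice run, $\bar V:=\max_{t\le T+1}V_t\le6LW$ and $\sum_t\gamma_t(a_t)\le60W^2B$.

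*Proof.* Summing the update over the experts gives
$$V_{t+1}-V_t=I_t+\kappa_t\big(y_t-\hat f_t(a_t)\big)-b_t(a_t)/R .$$
By Lemma A.3 and the equality in (1),
$$I_t\le\bar V\Big(\frac{\omega_t(a_t)}{8WR}+\frac1{8T}\Big)+\frac{b_t(a_t)}{2R}.$$
We also have $y_t-\hat f_t(a_t)\le L\omega_t(a_t)+c_t+\xi_t$ and $\sum_t\kappa_t^2\le1$. So every partial sum of $\kappa_t(y_t-\hat f_t(a_t))$ is at most $LW+L+\ell+\frac12\le3LW$. Since $V_1=2\le LW$, for all $t$,
$$V_{t+1}+\frac1{2R}\sum_{i\le t}b_i(a_i)\le4LW+\frac{\bar V}4 .$$
It follows that $\bar V\le6LW$ and $\sum_t b_t(a_t)\le12LWR$. Summing (1) at $a_t$ gives $\sum_t\gamma_t(a_t)\le(6W^2+48W+6W)LR\le60W^2B$. ∎

**Lemma A.5.** On a nice run, $e^\circ$ is always eligible, and $\sum_t\Gamma_t(e^\circ)=O(D\ell)/\eta_j$.

*Proof.* By (1) and Lemma A.4, on $\mathcal A_t$,
$$M_t-g\le\gamma_t+L\omega_t+\tfrac1T\le\gamma_t\,\frac{V_t+L}{V_t}\le\frac{2^j\gamma_t}{V_t}.$$
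So $e^\circ$ is eligible.

Write its update factor as $1+z_t$, and abbreviate $\lambda=\lambda_t(e^\circ)$ and $\Gamma=\Gamma_t(e^\circ)$. We have $|\lambda(y_t-g(a_t))+20\lambda^2|\le3\lambda$ and $\eta_j\Gamma\le1/4$. Hence $z_t^2\le\eta_j\Gamma/2+18\lambda^2$. Since $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$,
$$\ln(1+z_t)\ge\tfrac12\eta_j\Gamma+\lambda(y_t-g(a_t))+2\lambda^2\ge\tfrac12\eta_j\Gamma+\lambda\xi_t+\tfrac12\lambda^2-\tfrac1T .$$
The last step uses $\lambda c_t\ge0$, and this is where the sign of the manipulation matters. Summing over $t$ on a nice run,
$$\ln(6LW)\ge\ln w_{T+1}(e^\circ)\ge-\ln(J|\mathcal G|)+\tfrac12\eta_j\sum_t\Gamma_t(e^\circ)-\ell-1 .$$
Rearranging proves the claim. ∎

*Proof of Theorem 3.4(a).* On a nice run,
$$f_t^*-f(a_t)\le(f_t^*-M_t)_++\gamma_t(a_t)+L\omega_t(a_t).$$
The last two terms sum to at most $61W^2B$.

If $B=R$, then $f\le\hat f_t+\omega_t\le M_t$ on $\mathcal A_t$, so the first term vanishes. In general, the first term is at most $\Gamma_t(e^\circ)+1/T$. Since $2^{j+1}R\le28WB$, Lemma A.5 bounds its sum by
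$$O(D\ell^2JW)\big(T\Delta(R,28WB)+1\big).$$
Runs that are not nice add at most 2 to the expected regret. ∎

### A.3 Proof of Corollary 3.6

Fix an $(R,B)$-disguise of value $\delta>0$, with $B\ge R$. Let $x$ maximize $\phi$ on $\mathcal A$, and put $q(a)=\phi^*-\phi(a)$ and $\mu=2B/T$. For $f$ in the support of $\nu$, let $v=f-\phi$ and let $a_f$ maximize $f$. Then
$$v(a_f)\ge\delta+q(a_f). \tag{3}$$

Call $f$ *typical* if $v(x)\le2R/T$. By (D2) at $x$ and Markov's inequality, $f$ is typical with probability at least $3/4$. By (D1), $v(x)\ge-B/T$. So every typical $f$ has $|v(x)|\le\mu$.

**Lemma A.6.** Let $S\subseteq\mathcal A$ and $\chi>0$. Suppose that with probability at least $1/2$ over $f$, some $a\in S$ has $v(a)\ge\chi(\delta+q(a))$. Then $T\delta\le R+4|S|T/(\chi^2R)$.

*Proof.* Some fixed $a\in S$ has this property with probability at least $1/(2|S|)$. Put $z=\delta+q(a)$. By (D2), $\chi^2z^2/(2|S|)\le z/R+1/T$. So either $z\le R/T$ or $z\le4|S|/(\chi^2R)$. ∎

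**Few actions.** By (3), we may take $S=\mathcal A$ and $\chi=1$. Thus $T\Delta(R,B)\le R+4KT/R$.

**Matroids.** Let $S$ consist of the at most $n^2$ bases that differ from $x$ by one exchange. Brualdi (1969) showed that for bases $x$ and $a$ there is a bijection $\iota:x\setminus a\to a\setminus x$ such that each $x-i+\iota(i)$ is a base. Hence $a_f-x$ is a sum of at most $n$ vectors $a-x$ with $a\in S$.

Suppose $\delta\ge4n\mu$ and $f$ is typical. Then $f(a_f)-f(x)\ge\delta-\mu$, so some $a\in S$ has $f(a)-f(x)\ge(\delta-\mu)/n$. For this base,
$$v(a)=f(a)-f(x)+v(x)+q(a)\ge q(a)+\delta/(2n).$$
Lemma A.6 applies with $\chi=1/(2n)$. Including the case $\delta<4n\mu$, we obtain $T\Delta(R,B)\le8nB+R+16n^4T/R$.

Both claims now follow from Theorem 3.4(a). ∎

## B Missing Proofs in Section 4

### B.1 Proof of Theorem 4.1(a)

We use the following theorem of Agarwal et al. (2004). For every finite $Z\subset\mathbb R^n$ and $\epsilon\in(0,1/2]$, there is an *$\epsilon$-kernel* $Z'\subseteq Z$ of size $O_n(\epsilon^{-(n-1)/2})$ whose width in every direction is at least $1-\epsilon$ times that of $Z$. Consequently, every affine function $h$ satisfies
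$$\max_{Z'}h\ge(1-\epsilon)\max_Zh+\epsilon\min_Zh. \tag{4}$$

Identify the affine hull of $\mathcal X$ with $\mathbb R^d$, and keep the notation of Appendix A.3. Let $k=(d-2)/2$ and $L=B/R$. If $\delta<32\mu$, then $T\delta<64B$, so assume $\delta\ge32\mu$.

Partition $\mathcal A$ into $A_0=\{q<R/T\}$ and the $O(\log T)$ nonempty layers $A_\sigma=\{\sigma\le q<2\sigma\}$, where $\sigma\in\{R/T,2R/T,4R/T,\dots\}$. Build a set $S$, independent of $f$, as follows.

- Include a $\frac12$-kernel of $A_0$.
- For each layer, consider the points $(a-x)/q(a)$ with $a\in A_\sigma$. They lie in the hyperplane on which the linear part of $\phi$ equals $-1$. Take an $\epsilon$-kernel of them within this hyperplane, with $\epsilon=\max\{1/(16L),\delta/32\}\le1/16$. Include one preimage in $A_\sigma$ of each kernel point.

The hyperplane has dimension $d-1$, so $|S|=O(\min\{L,1/\delta\}^k\log T)$. Now let $f$ be typical.

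*Case 1: $a_f\in A_0$.* By (D1), $v\ge-\mu$ on $A_0$. By (3) and (4), some $a\in S\cap A_0$ has $v(a)\ge(\delta-\mu)/2\ge\delta/4$. Since $q(a)<R/T\le\delta$, this is at least $(\delta+q(a))/8$.

*Case 2: $a_f\in A_\sigma$.* The linear part of $v$ maps $(a-x)/q(a)$ to
$$H(a)=\frac{v(a)-v(x)}{q(a)}.$$
On $A_\sigma$, condition (D1) gives $v(a)\ge-2Lq(a)$, and typicality gives $v(x)\le2q(a)$. Also $|v|\le1$. Hence $H\ge-\min\{4L,2/\sigma\}$ on $A_\sigma$. By (3), $H(a_f)\ge1+\delta/(4\sigma)$. By (4), some $a\in S\cap A_\sigma$ has
$$H(a)\ge\frac12+\frac\delta{8\sigma}-\max\Big\{\frac14,\frac\delta{16\sigma}\Big\}\ge\frac14+\frac\delta{16\sigma}.$$
Therefore $v(a)\ge q(a)/4+\delta/16-\mu\ge(\delta+q(a))/32$.

Lemma A.6 with $\chi=1/32$ now gives
$$T\delta\le R+O\Big(\frac TR\min\{L,1/\delta\}^k\log T\Big).$$
In particular, $T\delta\le R+O((T/R)L^k\log T)$. In addition, either $T\delta\le TR^{-2/d}$, or $\delta^{-k}\le R^{1-2/d}$ and the display gives $T\delta\le R+O(TR^{-2/d}\log T)$. Together these bounds show that
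$$T\Delta(R,B)=O\big(B+\Psi(R,B)\log T\big).$$
Since $\Psi(R,PB)\le P^k\Psi(R,B)$, Theorem 3.4(a) completes the proof. ∎

### B.2 Proof of Theorem 4.1(b)

**Lemma B.1.** In Example 4.4, $\Delta(R,32R/\rho^2)\ge\min\{\rho^2,N/R\}/64$.

*Proof.* All the functions vanish at the action $0$. At the other actions,
$$f_i(1,u)=\delta-\tfrac s2\|u-u_i\|^2\in[\delta-2s,\delta].$$
So $\phi,f_i\in\frac12\mathcal F$, $\phi^*=0$ and $f_i^*=\delta$. Every nonzero action has price at least $\delta/R$.

Condition (D1) holds because $\phi-f_i\le2s=32\delta/\rho^2$. Next, $f_i(1,u)>\phi(1,u)$ only if $\|u-u_i\|<\rho/2$, which is true for at most one $i$. The left side of (D2) is thus at most $4\delta^2/N\le\delta/R$. ∎

Let $U$ be a union of maximal $2^{-i}$-separated subsets of the unit sphere in $\mathbb R^{d-1}$, for $0\le i\le\log_2T$. By a volume argument, for every $\rho\in[1/T,1]$ it contains $\Omega(\rho^{-(d-2)})$ points at pairwise distance at least $\rho$.

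*The term $B$.* Consider the two means $f(z,u)=\pm z/2$. The adversary reports 1 in the first $\lfloor B/2\rfloor$ rounds. The actions in these rounds have the same law under both means, and the two regrets of any action sum to $1/2$. So $\mathrm{Reg}(B)\ge\lfloor B/2\rfloor/4\ge B/16$.

*The term $\Psi$.* Let $C_0=32\cdot16000$. If $B<C_0R$, then $\Psi=O(T/R)=O(B)$ and we are done. Otherwise take
$$\rho^2=\max\{C_0R/B,\ R^{-2/d}\}\le1 .$$
Since $\rho^d\ge1/R$, we have $\rho^2\ge\rho^{-(d-2)}/R$. Lemma B.1 then gives
$$T\Delta(R,B/16000)=\Omega\big(T\rho^{-(d-2)}/R\big)=\Omega(\Psi).$$
By Theorem 3.4(b), $\mathrm{Reg}(B)+\sqrt T=\Omega(\Psi)$. Finally, $\sqrt T\le B\le16\,\mathrm{Reg}(B)$. ∎

### B.3 Proofs of Corollaries 4.2 and 4.3

*Proof of Corollary 4.2.* Let $B\ge R$, $L=B/R$ and $k=(d-2)/2$. If $d\le4$, then $k\le1$, so $\Psi\le TL/R\le B$ for every $R\ge\sqrt T$. If $d\ge5$, we bound the minimum by a weighted geometric mean:
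$$\min\{L^k,R^{1-2/d}\}\le(L^k)^{1/k}(R^{1-2/d})^{1-1/k}=LR^{1-4/d}.$$
So $\Psi\le BT/R^{1+4/d}\le B$ once $R\ge T^{d/(d+4)}$. Theorem 4.1(a) with $R=T^\alpha$ proves sufficiency.

Conversely, suppose that Definition 3.1 holds with a polynomial $P_0$ and with $1/2\le\alpha<d/(d+4)$. Take $R=P_0T^\alpha$ and $B=R^{1+2/d}$, so that $B\le T$ for large $T$. Then $\Psi=TR^{-2/d}$, and Theorem 4.1(b) gives $TR^{-2/d}=O(P_0B)$. This says $T=\tilde O(T^{\alpha(1+4/d)})$, a contradiction. ∎

*Proof of Corollary 4.3.* Join the source to the sink by one direct edge, and also by a chain of $n$ pairs of parallel edges. The set of paths is affinely isomorphic to $\mathcal A_U$ with $U=\{\pm n^{-1/2}\}^n$. The gap is invariant under affine isomorphisms.

By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most an $e^{-n/8}$ fraction of $U$. Greedy selection therefore gives at least $e^{n/8}$ points at pairwise Hamming distance at least $n/4$, hence at Euclidean distance at least 1.

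For $R\le e^{n/8}$, Lemma B.1 gives $\Delta(R,32R)\ge1/64$. By Theorem 3.4(b),
$$\mathrm{Reg}(C_0R)\ge(T/64-3\sqrt T)/2000=\Omega(T).$$
For the last claim, take $T=\lfloor e^{n/8}\rfloor$ and $R=P_0T^\alpha$. A guarantee $P_0\cdot(T^\alpha+B)$ would imply $T\le\mathrm{poly}(n)\,T^\alpha$, which fails for large $n$. ∎
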